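# Gaussian inverse-square band matrices and trapped fermions: localization transition and critical statistics at the spectral edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the spectral edge of the $N\times N$ periodic power-law random band matrix with independent complex Gaussian entries and Cauchy variance profile of bandwidth $W$. Throughout, $(\log N)^9\le W=o(N)$. We couple its eigenvalues, one by one, with the positions of $N$ non-interacting fermions in a harmonic trap at temperature $N\hbar\omega/(2\pi W)$. At the top of the spectrum the error is smaller than the level spacing. We then prove that the top eigenvectors are localized on $o(N)$ sites if and only if $W=o(N^{2/3})$. In that phase the localization length is $W^{3/2}$ up to logarithms, the top eigenvalues are Poissonian, and the largest obeys a Gumbel law with explicit centering. For larger $W$ this law crosses over, through that of the Kardar-Parisi-Zhang equation, to the Tracy-Widom law. When $N^{4/7}(\log N)^2\le W=o(N^{2/3})$, we also determine the local statistics at energies $2+O(1/W)$. They are the critical statistics given by the finite temperature sine kernel, with a fugacity that takes every positive value as the energy varies. The eigenvectors at these energies are not localized, although the top eigenvectors of the same matrix are.

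## I. Introduction

### A. Overview

At zero temperature, non-interacting fermions in a one-dimensional harmonic trap are distributed as the eigenvalues of the Gaussian Unitary Ensemble (GUE). Dean, Le Doussal, Majumdar and Schehr [1] showed that at positive temperature the sine and Airy kernels are replaced by two universal one-parameter families, and that the rightmost fermion is governed by the Kardar-Parisi-Zhang (KPZ) equation. The link with the GUE is then lost. The fermions remain the eigenvalues of the matrix model of Moshe, Neuberger and Shapiro (MNS) [2], whose scaling limits were proved in [3,4]. That model, however, is unitarily invariant and has dependent entries. Is there a matrix with independent entries that takes the place of the GUE?

A candidate is the power-law random band matrix of Mirlin, Fyodorov, Dittes, Quezada and Seligman [5], whose variances decay as $|x-y|^{-2}$. It is a standard model of the Anderson critical point [6]. Kravtsov and Muttalib [7] argued that it shares its level statistics with the MNS model, which becomes a band matrix when certain auxiliary angles are frozen at equal spacing. The relation has been examined by field theory, virial expansions and numerics [8]. At the edge, the freezing is not obviously harmless: it changes the matrix by at least about $1/W$ in norm, which is also the spacing of the top eigenvalues.

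For short-range bands, the bulk transition at $W\approx\sqrt N$ is now established [9], and Sodin [10] located the change of edge statistics at $W\approx N^{5/6}$. For variances decaying as $|x-y|^{-1-\alpha}$, Fan, Yang and Yin [11] proved lower bounds on bulk localization lengths when $W\ge N^\epsilon$. Liu and Zou [12] found the edge threshold $N^{1-1/(3\alpha)}$ for $\alpha>1$. They describe the critical and subcritical limits by diagram series. Their subcritical result concerns a window containing a growing number of eigenvalues, and does not give the law of the largest one or the shape of its eigenvector. An edge localization transition is known for band graphs, where it is driven by the nonzero mean of the entries [13].

Here we treat the critical exponent $\alpha=1$. We prove that freezing the angles moves each edge eigenvalue by much less than $1/W$, down to polylogarithmic bandwidths. Both kernels of [1] then appear in the band matrix, and we obtain the transition for eigenvectors as well as for eigenvalues.

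### B. Model

The sites are $x\in\mathbb Z_N$, and $|x-y|$ is the periodic distance. For $a>0$ let
$$s_a(r)=\frac1\pi\sum_{n\in\mathbb Z}\frac{a}{a^2+(r+nN)^2},\qquad\text{so that}\quad s_W(r)=\frac{\sinh\beta}{N[\cosh\beta-\cos(2\pi r/N)]},\quad \beta=\frac{2\pi W}{N}.$$
The variance profile is
$$S_{xy}=\tanh(\pi W)\,s_W(x-y)\ \propto\ \Big[1+\frac{\sin^2(\pi(x-y)/N)}{\sinh^2(\pi W/N)}\Big]^{-1}.\tag{1}$$
This is the usual periodic form of the model [6], normalized so that each row sums to one.

A *Gaussian matrix with profile* $S$ is a Hermitian matrix whose entries on and above the diagonal are independent centered Gaussians with $\mathbb E|H_{xy}|^2=S_{xy}$. They are real on the diagonal and circularly symmetric off it. Let $H$ have profile (1), with eigenvalues $\lambda_1>\dots>\lambda_N$ and unit eigenvectors $\psi_j$.

We compare $H$ with exactly $N$ fermions at inverse temperature $\beta$, with one-body Hamiltonian $\frac12(-\partial_x^2+x^2)$. Their positions, multiplied by $\sqrt{2/N}$, are denoted by $\tilde\lambda_1>\dots>\tilde\lambda_N$.

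Throughout, $N\to\infty$ and
$$L^9\le W=o(N),\qquad L=\log N.\tag{2}$$
We set
$$b=\beta N^{1/3}=\frac{2\pi W}{N^{2/3}},\qquad t_0=\min(\beta,N^{-1/3}),\qquad \kappa=\frac1{Nt_0}=\max\Big(\frac1{2\pi W},N^{-2/3}\Big).$$
Here $b$ is the reduced inverse temperature of [1], and $\kappa$ is the width of the edge. Constants $c,C$ do not depend on $N$ or $W$, and inequalities hold for $N$ large.

### C. Outline and summary of the main results

All four theorems concern the model (1) under assumption (2).

**Theorem 1 (coupling).** *The matrix and the fermions can be coupled so that, with probability at least $1-N^{-5}$,*
$$|\lambda_j-\tilde\lambda_j|\le C\,W^{-1/4}\big(\kappa L^2+|2-\tilde\lambda_j|\big)\qquad\text{for all }j.$$

**Theorem 2 (extreme eigenvalues).**

*(i) If $b\to0$, the points*
$$2\pi W(\lambda_j-2)+\tfrac12\log(4\pi b^3)$$
*converge in law to the Poisson process of intensity $e^{-a}da$.*

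*(ii) If $b\to b_*\in(0,\infty]$, the points $N^{2/3}(\lambda_j-2)$ converge in law to the determinantal process with kernel*
$$\mathcal K^{\rm edge}_{b_*}(a,a')=\int_{\mathbb R}\frac{{\rm Ai}(a+u){\rm Ai}(a'+u)}{1+e^{-b_*u}}\,du,$$
*which is the Airy kernel for $b_*=\infty$.*

*In both cases any fixed number of top points converge jointly.*

Thus $\lambda_1$ is Gumbel in case (i). In case (ii) with $b_*<\infty$, the limit is $(h(0,t)+t/12+\gamma)/t^{1/3}$ with $t=b_*^3$ [1,14]. Here $h$ is the narrow wedge KPZ solution in the units of [1], and $\gamma$ is an independent Gumbel variable.

**Theorem 3 (critical statistics).** *Let $N^{4/7}L^2\le W=o(N^{2/3})$, fix $v\in\mathbb R$, and put $E=2+v/(2\pi W)$. The points $N(\lambda_j-E)/\sqrt{2\pi W}$ converge in law to the determinantal process with kernel*
$$\mathcal K^{\rm bulk}_v(a,a')=\int_{\mathbb R}\frac{dp}{2\pi}\,\frac{\cos p(a-a')}{1+e^{p^2+v}}.$$

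This process has both level repulsion and a linearly growing number variance, the two marks of critical statistics. At unit density it tends to the Poisson process as $v\to+\infty$ and to the sine process as $v\to-\infty$.

Let $\mu_j(R)$ be the maximum of $\sum_{x\in I}|\psi_j(x)|^2$ over arcs $I$ of at most $R$ sites.

**Theorem 4 (eigenvectors).**

*(i) If $b\to0$, $j$ is fixed and $R/(W\log(1/b))^{3/2}\to\infty$, then $\mu_j(R)\to1$ in probability.*

*(ii) If $j$ is fixed and $R=o(\min(N,W^{3/2})/L^2)$, then $\mu_j(R)\to0$ in probability.*

*(iii) Suppose either that $\liminf b>0$ and $j$ is fixed, or that we are in the setting of Theorem 3 and $\lambda_j$ is the smallest eigenvalue above $E$. Then*
$$\lim_{\epsilon\to0}\limsup_{N\to\infty}\ \mathbb P\big(\mu_j(\epsilon N)\ge1-\epsilon\big)=0.$$

When $b\to0$ we have $(W\log(1/b))^{3/2}=o(N)$. Hence the top eigenvector concentrates on an arc of $o(N)$ sites exactly when $W=o(N^{2/3})$.

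Section II collects estimates for the fermions. Section III represents them by a band matrix on randomly displaced sites. Section IV removes the displacements and proves Theorems 1–3. Section V proves Theorem 4, and Section VI lists open problems. The Appendix proves a norm bound used in Sections IV and V.

## II. Trapped fermions in the canonical ensemble

The limits in this section are essentially those of [1,3,4]. We derive them by the propagator method of [1], with the uniformity that we need.

### A. Equivalence of ensembles

Let $\phi_k$, $k\ge0$, be the oscillator eigenfunctions, normalized in the variable $\lambda$. The thermal state is a mixture of Slater determinants, in which an $N$-set $\mathcal S$ of levels has weight proportional to $e^{-\beta\sum_{k\in\mathcal S}k}$. Equivalently, the levels are occupied independently with probabilities
$$p_k=\big(1+e^{\beta(k+1/2-N)}\big)^{-1},$$
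conditionally on the total being $N$. Since $p_k+p_{2N-1-k}=1$, we have $\sum p_k=N+o(1)$. Also $\sigma^2:=\sum p_k(1-p_k)\sim1/\beta\to\infty$.

For any sum of independent Bernoulli variables of variance $\sigma^2$, the point probabilities differ from the matching Gaussian density by at most $C/\sigma^2$ [15]. The conditioning event therefore has probability $(1+o(1))/\sqrt{2\pi\sigma^2}$. Removing $m$ of the variables changes the mean and the variance by at most $m$. For fixed $m$, uniformly in distinct levels, this gives
$$\mathbb P(k_1,\dots,k_m\in\mathcal S)=(1+o(1))\,p_{k_1}\cdots p_{k_m}.$$
The $m$-point function $R_m$ is the sum of these probabilities times the nonnegative quantities $|\det\phi_{k_i}(\lambda^{(l)})|^2$. By the Cauchy-Binet formula, uniformly in the points,
$$R_m=(1+o(1))\det K(\lambda^{(i)},\lambda^{(l)}),\qquad K(\lambda,\lambda')=\sum_kp_k\phi_k(\lambda)\phi_k(\lambda').\tag{3}$$
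By Hadamard's inequality and the method of factorial moments, convergence of the point process follows from almost everywhere convergence of the rescaled $K$, on and off the diagonal, with an integrable bound on the diagonal. A bound that is integrable on right half-lines also gives convergence of the top points.

### B. Propagator and scaling limits

Write $\bar\lambda=(\lambda+\lambda')/2$. Mehler's formula for $G_t(\lambda,\lambda')=\sum_ke^{-t(k+1/2-N)}\phi_k(\lambda)\phi_k(\lambda')$ reads
$$G_t(\lambda,\lambda')=\sqrt{\frac N{4\pi\sinh t}}\exp\Big(Nt-\frac N2\bar\lambda^2\tanh\frac t2-\frac N8(\lambda-\lambda')^2\coth\frac t2\Big).\tag{4}$$
We have $y/(1+y)\le y^\tau$ for $0\le\tau\le1$, and $t-2\tanh(t/2)\le t^3/12$. Hence, for $0<t\le t_0$,
$$K(\lambda,\lambda)\le G_t(\lambda,\lambda)\le C\sqrt{N/t}\,\exp\big[-2N\tanh(t/2)\,(\lambda^2/4-1)\big].\tag{5}$$
With $t=t_0$, this provides the integrable bound in each of the three regimes below.

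*Case $b\to b_*>0$.* Put $\lambda=2+aN^{-2/3}$ and $t=\tau N^{-1/3}$. For every $\tau>0$, Eq. (4) gives
$$N^{-2/3}G_t\to\frac{e^{\tau^3/12-\tau(a+a')/2-(a-a')^2/4\tau}}{\sqrt{4\pi\tau}}=\int e^{\tau u}{\rm Ai}(a+u){\rm Ai}(a'+u)\,du.$$
The left side is the Laplace transform of a measure in the variable $u=-(k+\frac12-N)N^{-1/3}$. By polarization we may apply the continuity theorem for positive measures. The measures, multiplied by any $e^{\tau u}$, therefore converge weakly. For small $\tau$, the Fermi factor $(1+e^{-bu})^{-1}$ is $e^{\tau u}$ times a bounded function, which converges locally uniformly off $u=0$. Thus $N^{-2/3}K\to\mathcal K^{\rm edge}_{b_*}$.

*Case $b\to0$, near $E$.* Put $\lambda=E+a\sqrt{\beta/N}$ and $t=\tau\beta$. Then
$$\sqrt{\beta/N}\,G_t\to\frac{e^{-\tau v-(a-a')^2/4\tau}}{\sqrt{4\pi\tau}}=\int\frac{dp}{2\pi}e^{-\tau(p^2+v)}\cos p(a-a').$$
The same argument gives $\sqrt{\beta/N}\,K\to\mathcal K^{\rm bulk}_v$.

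*Case $b\to0$, top points.* Put $\lambda=2+(a-\frac12\log(4\pi b^3))/(2\pi W)$. Because $L^2/W\to0$ and $\beta^2L\to0$, Eq. (4) shows that $G_\beta/(2\pi W)$ tends to $e^{-a}$ for $a=a'$ and to $0$ for $a\ne a'$. It also gives $G_{2\beta}(\lambda,\lambda)/W=O(b^{3/2})$. Since $0\le G_\beta-K\le G_{2\beta}$ in the sense of positive definite kernels, $K/(2\pi W)$ has the same limit as $G_\beta/(2\pi W)$. The correlations are therefore Poissonian.

This proves Theorems 2 and 3 with $\tilde\lambda_j$ in place of $\lambda_j$.

### C. High moments

Let $\tilde M_k=\mathbb E\sum_j(\tilde\lambda_j/2)^{2k}$. We use (3), (5) and $(\lambda^2/4)^k\le e^{k(\lambda^2/4-1)}$. Taking $t=t_0$ on $|\lambda|\ge2$ gives
$$\tilde M_k\le CN\qquad\text{for }k\le1/(2\kappa).\tag{6}$$
If $b\to0$, put $\ell=\log(1/b)$. Taking $t=\beta$ on $|\lambda|\ge2$ and $t=\beta/2$ on $|\lambda|\le2$, and using $\beta^2\ell\to0$, gives
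$$\tilde M_k\le C\ell\, b^{-3/2}\qquad\text{for }\tfrac32\pi W\le k\le2\pi W(1-1/\ell).\tag{7}$$

## III. The fermions as a band matrix on random sites

### A. Exact representation

The representation in this subsection is known [2,16]. Let $q=e^{-\beta}$, and draw $N$ angles with density proportional to
$$\det\Big[\frac1{1-qe^{i(\theta_x-\theta_y)}}\Big]_{x,y}.\tag{8}$$
Given $\theta$, let $\tilde H$ be a Gaussian matrix with profile $\tilde S_{xy}=s_W(N(\theta_x-\theta_y)/2\pi)$.

By Cauchy's determinant formula, (8) is proportional to $|\Delta(e^{i\theta})|^2\prod_{x<y}\tilde S_{xy}$, where $\Delta$ is the Vandermonde determinant. The product cancels the Gaussian normalization. With $U={\rm diag}(e^{i\theta_x})$ and $g_0=N/(2\sinh\beta)$, the joint density of $(\theta,\tilde H)$ is therefore proportional to
$$|\Delta(e^{i\theta})|^2\exp\big(-g_0[\cosh\beta\,{\rm Tr}\tilde H^2-{\rm Tr}\,\tilde HU\tilde HU^*]\big).$$
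Write $\tilde H=\Psi\Lambda\Psi^*$, with independent uniform phases in the columns $\tilde\psi_j$ of $\Psi$, and put $V=\Psi^*U\Psi$. Weyl's integration formula, applied to both matrices, shows that $(\Lambda,V)$ has law proportional to
$$\Delta(\Lambda)^2\exp\big(-g_0[\cosh\beta\,{\rm Tr}\Lambda^2-{\rm Tr}\,\Lambda V\Lambda V^*]\big)\,d\Lambda\,dV,\tag{9}$$
where $dV$ is Haar measure. The Harish-Chandra-Itzykson-Zuber integral over $V$ leaves a density proportional to $\det G_\beta(\Lambda_i,\Lambda_j)$. This is the canonical density of the fermions, so we take the $\tilde\lambda_j$ to be the eigenvalues of $\tilde H$.

### B. Rigidity of the sites

Label the angles increasingly in $[0,2\pi)$, write $N\theta_x/2\pi=x+u_x$, and extend $u$ periodically. We claim that, with probability at least $1-N^{-7}$,
$$|u_x-u_y|\le CL\,(1+|x-y|/W)^{1/2}\qquad\text{for all }x,y.\tag{10}$$

Expand (8) in powers of $q$ and apply the Cauchy-Binet formula. The angles then arise from the same random set $\mathcal S$ as in Section II A, with $\phi_k$ replaced by $e^{ik\theta}$. They thus form the determinantal process with kernel $\sum_kp_ke^{ik(\theta-\theta')}/2\pi$, conditioned on an event of probability at least $1/N$.

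Before conditioning, the number of points in an arc of angle $2\pi r/N$ is a sum of independent Bernoulli variables [17], with mean $r+o(1)$. Let $c_m$ be the Fourier coefficients of the indicator of the arc, and set $p_k=0$ for $k<0$. The variance is
$$\sum_m|c_m|^2\sum_kp_k(1-p_{k+m})\le\sum_m|c_m|^2\min(N+1,\sigma^2+|m|)\le C(r/W+L).$$
We used the unimodality of $(p_k)$, the identity $\sum|c_m|^2=r/N$ and the bound $|c_m|\le1/|m|$.

By Bernstein's inequality, the count differs from $r$ by at most $CL(1+r/W)^{1/2}$, except with probability $N^{-10}$. Take a union bound over arcs with endpoints in $2\pi\mathbb Z/N$, condition, and extend to all arcs by monotonicity. Applied to the arc between $\theta_x$ and $\theta_y$, this gives
$$|u_x-u_y|\le CL\big(1+(|x-y|+|u_x-u_y|)/W\big)^{1/2},$$
which implies (10) since $L^2\le W$.

### C. The coupling and a comparison of moments

Take $\theta$ independent of $H$, and realize $\tilde H$ as
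$$\tilde H_{xy}=(1+\delta_{xy})H_{xy},\qquad 1+\delta_{xy}=(\tilde S_{xy}/S_{xy})^{1/2}.$$
Termwise differentiation gives, with $|r|$ the distance from $r$ to $N\mathbb Z$,
$$|s_a^{(n)}(r)|\le C\,s_a(r)\,(a+|r|)^{-n},\qquad n=1,2.\tag{11}$$
On the event (10), $|u_x-u_y|\le(CL/W)(W+|x-y|)$. Taylor's formula for $\log s_W$ then yields
$$|\delta_{xy}|\le\frac{CL}W,\qquad2\delta_{xy}=\frac{s_W'}{s_W}(x-y)\,(u_x-u_y)+O\Big(\frac{L^2}{W^2}\Big).\tag{12}$$

Fix such a $\theta$. For each $c\in\mathbb Z_N$, the matrix with entries $(1+\delta_{x+c,y+c})H_{xy}$ has the same spectral law as $\tilde H$. The linear term in (12) vanishes on averaging over $c$. The average of these matrices therefore has entries $(1+O(L^2/W^2))H_{xy}$.

The function $X\mapsto{\rm Tr}X^{2k}$ is convex on Hermitian matrices, and by Wick's formula its Gaussian expectation increases with each variance. Hence
$$\mathbb E[{\rm Tr}\tilde H^{2k}\mid\theta]\ge(1-CL^2/W^2)^{2k}\,\mathbb E\,{\rm Tr}H^{2k},$$
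and so
$$M_k:=\mathbb E\,{\rm Tr}(H/2)^{2k}\le C\tilde M_k\qquad\text{for }k\le2\pi W.\tag{13}$$

## IV. Comparison of the two matrices near the edge

### A. A norm bound

The moment bounds for $H$ control the norm of all Gaussian matrices with nearby profiles. Inequalities between vectors are componentwise, and $1$ also denotes the constant vector.

**Proposition.** *Fix $C_0\ge1$ and put $\varepsilon=C_0L\sqrt\kappa$. Let $S'$ be symmetric, with $|S'_{xy}-S_{xy}|\le\varepsilon S_{xy}$. Suppose that some vector $\eta$ satisfies*
$$\|\eta\|_\infty\le\varepsilon,\qquad S'1\le1+\eta-S\eta+\varepsilon^2.\tag{14}$$
*Then a Gaussian matrix $H'$ with profile $S'$ has $\|H'\|\le2+50\varepsilon^2$ with probability at least $1-N^{-10}$.*

The proof is in the Appendix. Condition (14) is modeled on Lehner's variational formula for the norm of the associated free operator; see [18]. The exact solution supplies the small error term.

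### B. Amplifying the perturbation

We show that the perturbation $\tilde H-H$ can be multiplied by a large factor, with either sign, without moving the edge appreciably. This forces its effect on the edge eigenvalues to be small.

Fix $\theta$ satisfying (10), and put
$$Q=W^{1/4},\qquad H^\pm=H\pm Q(\tilde H-H).$$
These are Gaussian matrices with profiles $S^\pm_{xy}=(1\pm Q\delta_{xy})^2S_{xy}=(1+O(LW^{-3/4}))S_{xy}$. For $l\ge1$ define
$$\xi_l(x)=\sum_ys'_{lW}(x-y)(u_x-u_y)=-\sum_ys'_{lW}(x-y)u_y.$$
The two forms agree because $s_a'$ is odd. By (12),
$$S^\pm1=1\pm Q\xi_1+O(L^2W^{-3/2}).$$
By (10), (11) and $\sum_ys_{lW}(y)\le2$,
$$\|\xi_l\|_\infty\le CL\sup_{r\ge0}\frac{(1+r/W)^{1/2}}{lW+r}\le\frac{CL}{W\sqrt l}.\tag{15}$$

By Poisson summation, convolution with $s_a$ on $\mathbb Z_N$ has multiplier $\sum_ne^{-a|p+2\pi n|}$ at frequency $p\in[-\pi,\pi]$. For $a\ge W$ this is $e^{-a|p|}+O(e^{-\pi W})$. Likewise $s_a'$ has multiplier $ipe^{-a|p|}+O(e^{-\pi W})$. Since $\|u\|_2\le N^2$,
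$$S\xi_l=\xi_{l+1}+O(N^2e^{-\pi W}).$$

Take $n=\lceil\sqrt W\rceil$ and $\eta=\pm Q(\xi_1+\dots+\xi_n)$. By (15),
$$\|\eta\|_\infty\le CLW^{-1/2},\qquad\eta-S\eta=\pm Q\xi_1+O(L/W).$$
As $\kappa\ge1/(2\pi W)$, the Proposition applies to both $S^\pm$ once $C_0$ is large enough.

With probability at least $1-N^{-5}$, we thus have (10) and $H^\pm\le2+50\varepsilon^2$. The same upper bound holds for $H$ and $\tilde H$, which are convex combinations of $H^\pm$. Put $z=2+100\varepsilon^2$. Then $\pm Q(\tilde H-H)\le z-H$, that is,
$$(1-Q^{-1})(z-H)\le z-\tilde H\le(1+Q^{-1})(z-H).\tag{16}$$
The min-max principle gives $|\lambda_j-\tilde\lambda_j|\le(z-\tilde\lambda_j)/(Q-1)$ for every $j$. This proves Theorem 1.

### C. Local statistics

Within distance $O(\kappa L^2)$ of the edge, the error in Theorem 1 is $O(W^{-1/4}\kappa L^2)$, which is $o(\kappa)$ by (2). Further away, it is a vanishing fraction of the distance to the edge. Theorem 2 therefore follows from Section II B.

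In Theorem 3 the unit of energy is $\sqrt{2\pi W}/N$. The ratio of the error to this unit is $O(NL^2W^{-7/4})=O(L^{-3/2})$, so Theorem 3 follows too.

## V. Eigenvectors near the edge

### A. Diagrammatic expansion

We use the standard removal of trees from Wick diagrams [19,12]. A pairing $\pi$ of the sides of a $2k$-gon, glued with reversed orientations, defines a connected multigraph $\Gamma_\pi$ with $k$ edges. Wick's formula reads
$$\mathbb E\,{\rm Tr}H^{2k}=\sum_\pi w_S(\pi),\qquad w_S(\pi)=\sum_{x:\,{\rm vertices}\to\mathbb Z_N}\ \prod_{{\rm edges}\ ii'}S_{x_ix_{i'}}.$$

Erase leaves repeatedly; a leaf corresponds to two cyclically adjacent paired sides. Since $S1=1$, this does not change the weight. Either $\Gamma_\pi$ is a plane tree, of weight $N$, or there remains a leafless pairing $\pi'$ of $2n$ sides. In the second case $\Gamma_\pi$ is $\Gamma_{\pi'}$ with a plane tree attached at each of its $2n$ corners.

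Given $\pi'$, the pairing $\pi$ is determined by the $k-n$ sides that traverse a tree edge towards $\Gamma_{\pi'}$. Every subset of this size occurs exactly once: read its elements as closing brackets, read the other sides as opening brackets, and match them cyclically. Let $F_n\ge0$ be the total weight of the leafless pairings of $2n$ sides. Then
$$M_k=\frac{N\,\omega_k(0)}{k+1}+\sum_{n=1}^k\omega_k(n)F_n,\qquad\omega_k(n)=4^{-k}\binom{2k}{k-n}=\omega_k(0)\prod_{i=1}^n\Big(1-\frac n{k+i}\Big),\tag{17}$$
with $\omega_k(0)\asymp k^{-1/2}$.

### B. Localization for $W\ll N^{2/3}$

We prove Theorem 4(i) by showing that a high power of $H$ almost commutes with slowly varying functions of the site. Recall that $\ell=\log(1/b)$. Choose an odd $k=2\pi W(1-2/\ell)+O(1)$, and put
$$k'=\lfloor2\pi W(1-1/\ell)\rfloor,\qquad B=(H/2)^k,\qquad P={\rm diag}(e^{2\pi ix/N}).$$
For $|m|\le N/2$,
$$\mathbb E\|[P^m,B]\|_{\rm HS}^2=2\cdot4^{-k}\sum_\pi w_S(\pi)\Big(1-\big\langle\cos\tfrac{2\pi m}N(x_0-x_k)\big\rangle_\pi\Big).$$
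Here $x_0,x_k$ label two opposite corners of the polygon, and $\langle\cdot\rangle_\pi$ is the normalized average over labels with weight $\prod S$.

This average is that of a ferromagnet, because
$$\log S_{xy}={\rm const}+\sum_{l\ge1}\frac{2q^l}l\cos\frac{2\pi l(x-y)}N.$$
For $\mathbb Z_N$-valued spins with nonnegative cosine couplings, Ginibre's inequality [20] states that the expectation of each such cosine is nondecreasing in every coupling. We may therefore delete all edges except a shortest path between the two corners, of length $d_\pi$. The multiplier of $S$ is $\cosh(W(\pi-|p|))/\cosh(\pi W)\ge e^{-W|p|}$, so
$$\big\langle\cos\tfrac{2\pi m}N(x_0-x_k)\big\rangle_\pi\ge e^{-\beta|m|d_\pi}\ge1-\beta|m|d_\pi.$$

Fix $\pi'$, and let $X_l$ be the $\pm1$ walk that steps down at the closing brackets. Erasing the brackets matched within the first $k$ sides shows that $d_\pi\le X_k-2\min_{l\le k}X_l$. For a uniform choice of the subset, $(X_l-ln/k)/(2k-l)$ is a martingale, and ${\rm Var}\,X_k\le k$. By Doob's inequality the mean of $d_\pi$ is at most $C(n+\sqrt k)$. For plane trees it is at most the mean height, which is $O(\sqrt k)$.

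The product in (17) gives $\omega_k(n)\le C\omega_{k'}(n)e^{-cn^2/(W\ell)}$, and hence $n\,\omega_k(n)\le C\sqrt{W\ell}\,\omega_{k'}(n)$. With (7) and (13) we obtain
$$\mathbb E\|[P^m,B]\|_{\rm HS}^2\le C\beta|m|\sqrt{W\ell}\,(M_k+M_{k'})\le C\frac{|m|}N(W\ell)^{3/2}b^{-3/2}.\tag{18}$$

Let $a_j$ be the rescaled points of Theorem 2(i). For fixed $j$,
$$(\lambda_j/2)^k=(c+o(1))\,b^{-3/4}e^{a_j/2}$$
in probability, with an absolute constant $c>0$. Let $\gamma_j$ be the distance from this number to the rest of the spectrum of $B$. Since $k$ is odd and the limiting points are distinct, $b^{-3/4}/\gamma_j$ is tight. Expanding the commutator in the eigenbasis of $H$ gives
$$\|[P^m,B]\|^2_{\rm HS}\ge\gamma_j^2\big(1-|\langle\psi_j,P^m\psi_j\rangle|^2\big).$$

We may assume $2\le R\le N$. The average of $e^{2\pi imr/N}$ over $|m|\le\lfloor N/R\rfloor$ has modulus at most $1/2$ when $R\le|r|\le N/2$. Average the last inequality over these $m$, and use (18) and Markov's inequality:
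$$\sum_{|x-y|\ge R}|\psi_j(x)|^2|\psi_j(y)|^2=O_{\mathbb P}\big((W\ell)^{3/2}/R\big).$$
The left side is at least $1-\mu_j(2R)$. This proves Theorem 4(i).

### C. Lower bound on the localization length

Let $I$ be an arc of $\lceil1/\kappa\rceil$ sites, and let $D={\rm diag}(1+\sqrt\kappa\,1_I)^{1/2}$. The profile $S'$ of $DHD$ satisfies
$$S'_{xy}=(1+O(\sqrt\kappa))S_{xy},\qquad S'1=1+\xi+O(\kappa),\qquad\xi=\sqrt\kappa\,(1_I+S1_I).$$
The multiplier of $S$ gives $(S^l)_{xy}\le C(1/(lW)+1/N)$ for $1\le l\le N$. Since $1/\kappa\le2\pi W$ and $\kappa^{3/2}\ge1/N$, it follows that $\|S^l1_I\|_\infty\le C(1/l+\sqrt\kappa)$.

Take $n=\lceil\kappa^{-1/2}\rceil$ and $\eta=\sum_{l<n}S^l\xi$. Then $\|\eta\|_\infty\le CL\sqrt\kappa$ and $\eta-S\eta=\xi+O(\kappa)$. By the Proposition, with probability tending to one,
$$H\le(2+C\kappa L^2)D^{-2}$$
for all $N$ choices of $I$. For fixed $j$, Theorem 2, applied along subsequences, shows that $\lambda_j\ge2-\kappa L^2$ with probability tending to one. Testing the inequality on $\psi_j$ gives $\sum_{x\in I}|\psi_j(x)|^2\le CL^2\sqrt\kappa$. Hence
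$$\mu_j(R)\le CL^2\big(\sqrt\kappa+R\kappa^{3/2}\big),$$
which proves Theorem 4(ii).

### D. Absence of localization

We first treat $\tilde H$. In (9) we have $V_{jj}=\langle\tilde\psi_j,U\tilde\psi_j\rangle$, whose modulus is close to one if $\tilde\psi_j$ is localized. We show that this is unlikely.

Put $E=2$ in the first case of Theorem 4(iii). In both cases set $d=\sqrt{t_0/N}$ and $a_l=(\tilde\lambda_l-E)/d$. Let $0\le\varphi\le1$ be smooth, equal to one on $[-1,1]$ and supported in $[-2,2]$. For $A\ge1$ define
$$T_j=\sum_{l\ne j,j+1}\big[(a_j-a_l)^{-2}+(a_{j+1}-a_l)^{-2}\big],\qquad\chi_j=\varphi\Big(\frac{a_j}A\Big)\varphi\Big(\frac{a_{j+1}}A\Big)\varphi\Big(\frac{T_j}A\Big).$$
Any configuration lies in the support of at most $C_A$ of the functions $\chi_j$.

For the index $j$ in the theorem,
$$\lim_{A\to\infty}\liminf_N\ \mathbb P(\chi_j=1)=1.\tag{19}$$
To see this, note that the limiting processes of Section II B are simple. They have infinitely many points to the left, and in the setting of Theorem 3 also to the right, since the corresponding traces are infinite [17]. So $a_j$, $a_{j+1}$ and the inverses of the adjacent gaps are tight. To control distant points, apply (5) with $t=t_0/(1+\kappa^{-1}(1-\lambda^2/4)_+)$. As $d\le\kappa$, the density of the $a_l$ is at most $C(1+|a|)^{1/2}$. Thus $\mathbb E\sum_l(1+a_l^2)^{-1}\le C$, and $T_j$ is tight.

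*Rotating two rows.* Now let $j$ be any deterministic index. Put $X=V\Lambda V^*$ and $g=\tilde\lambda_j-\tilde\lambda_{j+1}$. Condition on $\Lambda$ and on the orbit of $V$ under left multiplication by $SU(2)$ in rows $j,j+1$.

Let $r$ be the eigenvalue gap of the corresponding $2\times2$ block of $X$, which is constant on the orbit. Then $X_{jj}-X_{j+1,j+1}=r\nu$, where $\nu$ is uniform on $[-1,1]$ under Haar measure. By (9), the conditional density with respect to Haar measure is
$$\frac{J_j\,e^{J_j\nu}}{\sinh J_j}\le1+2J_j,\qquad J_j=\tfrac12g_0\,g\,r.$$
Under Haar measure, $|V_{jj}|^2$ is a uniform variable on $[0,1]$ times a constant that is at most one. Therefore, conditionally,
$$\mathbb P(|V_{jj}|^2>1-\epsilon)\le(1+2J_j)\,\epsilon,\qquad\mathbb E[J_j\nu]=J_j\coth J_j-1\ge J_j-1.\tag{20}$$

*Moving two eigenvalues.* It remains to bound $J_j$. Integrate (9) by parts along the vector field $\chi_jg\,\partial$, where $\partial=\partial_{\tilde\lambda_j}-\partial_{\tilde\lambda_{j+1}}$. There is no boundary term, since $\Delta^2$ vanishes at collisions. Using the symmetry $V\to V^*$ of (9), we obtain
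$$4\,\mathbb E[\chi_jJ_j\nu]=\mathbb E\Big[-6\chi_j-g\,\partial\chi_j+2\chi_jg^2\Big(g_0\cosh\beta+\sum_{l\ne j,j+1}\frac1{(\tilde\lambda_j-\tilde\lambda_l)(\tilde\lambda_{j+1}-\tilde\lambda_l)}\Big)\Big].$$
Since $g_0d^2\le1/2$, the integrand on the right is bounded by $C_A$. It vanishes off the support of $\chi_j$. Summing over $j$ and using (20) gives $\mathbb E\sum_j\chi_jJ_j\le C_A$, and then
$$\mathbb P\big(\exists j:\ \chi_j=1,\ |V_{jj}|^2>1-\epsilon\big)\le C_A\epsilon.\tag{21}$$

*Return to $H$.* With probability tending to one, the index $j$ of the theorem is the same for $H$ and $\tilde H$. On the event of Section IV B, both $z-H$ and $z-\tilde H$ are at least $\kappa L^2$. Inverting (16) gives
$$\|(z-H)^{-1}-(z-\tilde H)^{-1}\|\le C/(Q\kappa L^2).$$
The $j$-th eigenvalue of $(z-\tilde H)^{-1}$ is separated from the others by at least $d/(\kappa L^2)^2$ divided by a tight random variable. In both cases $\kappa L^2/(Qd)\to0$. By the Davis-Kahan theorem, $|\langle\psi_j,\tilde\psi_j\rangle|\to1$ in probability.

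By (10), $\theta_x=2\pi x/N+{\rm const}+o(1)$ uniformly in $x$. For small $\epsilon$, the event $\mu_j(\epsilon N)\ge1-\epsilon$ thus implies $|V_{jj}|\ge1-3\epsilon-o_{\mathbb P}(1)$. Apply (19) and (21), letting $N\to\infty$, then $\epsilon\to0$, then $A\to\infty$. This proves Theorem 4(iii).

## VI. Discussion and open problems

For the model (1), the thermal crossover of [1] at $T\sim N^{1/3}\hbar\omega$ is the localization transition of the top eigenvectors. In the range of Theorem 3, a single matrix has localized eigenvectors at the top of its spectrum, and critical statistics with non-localized eigenvectors at energies $2+O(1/W)$.

Several questions are not settled here.

- Theorem 3 presumably holds for all $1\ll W\ll N^{2/3}$. The exponent $4/7$ is the point at which the error of our coupling reaches the level spacing.
- We prove nothing about local statistics at bulk energies or at fixed $W$.
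- The two bounds on the localization length differ by logarithmic factors.
- The proofs use the exact profile (1) and complex Gaussian entries. Other inverse-square profiles, other entry laws and real matrices need further ideas.

## Appendix: Proof of the norm bound

Let $T_x(w)$ be the generating function of labeled plane trees with root label $x$, in which an edge with labels $y,y'$ has weight $wS'_{yy'}$. It is the increasing limit of the iteration $T\mapsto1/(1-wS'T)$ started at $T=1$. By induction, $T\le\bar T$ for every positive vector with $1/\bar T+wS'\bar T\le1$.

By (14), $S'(1+\eta)\le1+\eta+2\varepsilon^2$. Recall that $\varepsilon\to0$, and that $2\cosh x\le2+1.1x^2$ for $|x|\le1$. For $0\le y\le1/2$ we therefore have
$$\frac{e^y}{1+\eta}+e^{-y}S'(1+\eta)\le2\cosh\big(y-\log(1+\eta)\big)+2\varepsilon^2\le\zeta:=2(1+y^2+8\varepsilon^2).$$
Thus $\bar T=\zeta e^{-y}(1+\eta)$ is admissible for $w=\zeta^{-2}$, and
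$$T_x(\zeta^{-2})\le\zeta e^{\varepsilon-y}.$$

Apply the expansion of Section V A to $H'$. Fix a leafless pairing with $n\le k$ edges, together with its labels, and take $y=n/(2k)$. The total weight of $2n$ attached trees with $k-n$ edges in all is at most
$$\zeta^{2(k-n)}(\zeta e^{\varepsilon-y})^{2n}\le4^k\exp\big(-n^2/2k+2n\varepsilon+16k\varepsilon^2\big).$$
Each choice of trees corresponds to at most $2k$ pairings. Replacing $S'$ by $S$ on the $n$ remaining edges costs at most $e^{n\varepsilon}$. The case of a single tree is bounded in the same way, with $y=0$. Since $3n\varepsilon\le n^2/4k+9k\varepsilon^2$,
$$\mathbb E\,{\rm Tr}(H'/2)^{2k}\le e^{25k\varepsilon^2}\Big(3N+2k\sum_{n=1}^kF_ne^{-n^2/4k}\Big).$$

By (17), for $n\le k$,
$$\omega_{8k}(n)\ge ck^{-1/2}(1-n/8k)^n\ge ck^{-1/2}e^{-n^2/4k}.$$
The sum over $n$ is therefore at most $C\sqrt k\,M_{8k}$. Take $k=\lfloor1/(16\kappa)\rfloor$. Then $M_{8k}\le CN$ by (6) and (13), while $k\varepsilon^2\ge L^2/32$. Markov's inequality gives
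$$\mathbb P\big(\|H'\|>2e^{20\varepsilon^2}\big)\le CN^3e^{-15k\varepsilon^2}\le N^{-10}.$$
As $2e^{20\varepsilon^2}\le2+50\varepsilon^2$ for large $N$, the Proposition follows. ∎
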